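# Which Links Allow Exposure Effects to Be Estimated by Modelling Moments of Exposure Conditional on Confounders?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Robins, Mark, and Newey (1992) estimate $\beta$ in $E[Y|S,X]=G(\beta S+h(X))$, with $h$ unrestricted, by modelling $E[S|X]$ alone. Their method covers the identity and log links, and they attribute its failure for the logit link to noncollapsibility. We determine which links can be handled when finitely many conditional expectations of exposure are modelled.

Suppose that $G$ has a continuous positive derivative, that $S$ is scalar, bounded, and continuous, and that $\beta\neq0$. Then the exposure, the outcome, and the first $r$ conditional moments of exposure identify $\beta$ locally, for every $h$ and every exposure law, if and only if $G'(t)=P(t)e^{\lambda t}$ for a polynomial $P$ with $2\deg P+1\le r$. This class contains noncollapsible links, including the square-root link for counts and the multi-hit links for dichotomous outcomes. For each member we give an unbiased estimating equation with an $n^{1/2}$-consistent root. When the condition fails, no estimator is uniformly consistent, even if the confounders are observed.

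For analytic links, modelling other continuous functions of $S$ neither enlarges the class nor lowers the count, apart from negligible sets of parameter values. For an analytic link and a $p$-variate exposure with $M$ values and known probabilities, $\beta$ is generically locally identified exactly when $G'$ solves a linear constant-coefficient differential equation of order at most $M-p$.

## 1. Introduction

### 1.1 The Problem

Let $Y$ be an outcome, $S$ an exposure, and $X$ a vector of confounders, and suppose that

$$E[Y|S,X]=G(\beta S+h(X)),\tag{1}$$

where the inverse link $G$ is known and $h$ is not. Robins, Mark, and Newey (1992), hereafter RMN, showed that for $G(t)=t$ and $G(t)=e^t$ one can estimate $\beta$ without estimating $h$. Their E-estimators use only the "pseudo-data" $(S,V,Y)$, where $V=E[S|X]$. For the logistic model they observed that the pseudo-data do not identify $\beta$, because the odds ratio is not collapsible.

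An investigator who can model the mean of a continuous exposure may also be able to model its variance and skewness. We therefore ask: for which links does some finite list of conditional expectations of exposure suffice, and how long must the list be?

Collapsibility turns out not to be the criterion. The links for which finitely many moments suffice are exactly those with

$$G'(t)=P(t)e^{\lambda t},\qquad P\text{ a polynomial of degree }d-1,\quad\lambda\text{ real},\tag{2}$$

and exactly $2d-1$ moments are needed. The links of RMN are the case $d=1$. Thus modelling the variance adds no links, while modelling the skewness as well adds the whole family with $d=2$.

For concreteness, consider a dichotomous outcome and the $d$-hit model of toxicology (Rai and Van Ryzin, 1981),

$$G(t)=1-e^{-t}\sum_{j=0}^{d-1}t^j/j!,\qquad t>0.\tag{3}$$

Disease occurs after $d$ Poisson hits, and $h(X)$ is a background dose to which exposure adds (Crump et al., 1976). For $d\ge2$ the curve is sigmoid, its range is $(0,1)$, and $\beta$ is not collapsible. Nevertheless, (3) satisfies (2). Table 1 gives further examples.

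**Table 1.** *What is needed for local identification of a scalar $\beta\ne0$. The last column refers to generic parameter values.*

| Link | $G(t)$ | Moments of a continuous exposure | Levels of an ordinal exposure |
|---|---|---|---|
| Identity, log | $t$, $e^t$ | 1 | 2 |
| Square root | $t^2$ | 3 | 3 |
| $d$th root | $t^d$ | $2d-1$ | $d+1$ |
| $d$-hit | (3) | $2d-1$ | $d+1$ |
| Angular | $\sin^2t$ | no finite number | 3 |
| Inverse hyperbolic sine | $\sinh t$ | no finite number | 3 |
| Logit, probit, complementary log-log | | no finite number | no finite number |

### 1.2 The Model and the Pseudo-Data

We assume that $G$ is defined on an open interval $J$ and that $g=G'$ is continuous and positive. Until Section 4, $S$ has a conditional density, given $X$, on a compact interval $\mathcal S$. Put

$$H_\beta=\{h:\beta s+h\in J\text{ for all }s\in\mathcal S\},$$

and call $\beta$ *admissible* if this open interval is nonempty. The model consists of all laws satisfying (1) with $E[Y^2]<\infty$ and $h(X)$ confined to some compact subset of $H_\beta$. We observe $n$ independent subjects. Under the exchangeability condition (4b) of RMN, $\beta$ is a causal effect on the scale of the link, but our mathematical results do not use that condition.

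Let $q=(q_1,\dots,q_r)'$ be continuous functions on $\mathcal S$ with $1,q_1,\dots,q_r$ linearly independent. The pseudo-data are $(S,V,Y)$, where now $V=E[q(S)|X]$. Unless we say otherwise, $q_k(s)=s^k$.

A value $\beta^\dagger$ is *compatible* with a given law if some law in the model with coefficient $\beta^\dagger$ yields the same distribution of pseudo-data. We call $\beta$ *locally identified* if it has a neighbourhood containing no other compatible value.

The *order* $d$ of the link is the least order of a homogeneous linear constant-coefficient differential equation satisfied by $g$, with $d=\infty$ if there is none. This agrees with the use of $d$ in (2). A bounded $G$ defined on the whole line has infinite order: its derivative is integrable, and such an equation would force the Fourier transform of that derivative to vanish.

### 1.3 Relationship to Earlier Work

Gail, Wieand, and Piantadosi (1984) singled out linear and exponential regression as the models in which omitting a balanced covariate leaves the treatment coefficient unchanged; see also Daniel, Zhang, and Farewell (2021). The same two links underlie G-estimation of mean models (Vansteelandt and Joffe, 2014) and doubly robust estimation based on $E[S|X]$ (Robins and Rotnitzky, 2001).

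For the logit link, Tchetgen Tchetgen, Robins, and Rotnitzky (2010) and Tan (2019) instead model exposure among subjects with $Y=0$. That distribution is not known even in a randomized trial. Vansteelandt and Dukes (2022) allow any link but estimate the outcome regression. Mackey, Syrgkanis, and Zadik (2018) use higher moments of exposure to reduce bias under the identity link. We know of no earlier determination of the links that finitely many exposure moments can handle, or of the number of moments required.

Several of our tools are borrowed.

- For polynomial $G$, model (1) lies inside a varying-coefficient model, and our estimator is a partialling-out estimator of the kind studied by Chamberlain (1992) and Graham and Pinto (2022).
- Eliminating an unrestricted intercept by a linear functional is the idea of functional differencing in panel data (Bonhomme, 2012). Davezies, D'Haultfœuille, and Mugnier (2020) found that additional periods admit additional links, built from sums of exponentials. Section 4 is an analogue with one outcome per subject.
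- Lemma A.2 is a version of a theorem of Levi-Civita (1913).
- The dimension count in Theorem A.3 is an elementary relative of the linear Cauchy–Davenport and Vosper theorems (Bachoc, Serra, and Zémor, 2017).
- The passage from pseudo-data to raw data follows Robins and Ritov (1997).

## 2. Estimators Based on Models for the Conditional Moments of Exposure

### 2.1 An Estimator with Known Moments

Suppose that (2) holds, and let $\kappa$ be the leading coefficient of $P$. If $\lambda=0$, then $G$ is a polynomial with leading term $\kappa t^d/d$. If $\lambda\ne0$, then $G(t)=c+R(t)e^{\lambda t}$, where $R$ is a polynomial with leading term $\kappa t^{d-1}/\lambda$. Define

$$z(\beta^\dagger)=\begin{cases}Y-\kappa(\beta^\dagger S)^d/d,&\lambda=0,\\(Y-c)e^{-\lambda\beta^\dagger S},&\lambda\ne0.\end{cases}$$

In both cases,

$$E[z(\beta)|S,X]\text{ is a polynomial in }S\text{ of degree less than }d,\tag{4}$$

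with coefficients depending on $h(X)$.

Let $\pi_d(s;V)$ be the monic polynomial of degree $d$ that is orthogonal, given $X$, to all polynomials of lower degree. It is determined by the first $2d-1$ conditional moments. Writing $\mu$, $\sigma^2$, and $\mu_3$ for the conditional mean, variance, and third central moment, we have

$$\pi_1=S-\mu,\qquad\pi_2=(S-\mu)^2-(\mu_3/\sigma^2)(S-\mu)-\sigma^2.$$

By (4), the estimating equation

$$U(\beta^\dagger)=\sum_i\pi_d(S_i;V_i)\,z_i(\beta^\dagger)=0\tag{5}$$

is unbiased for every $h$. For $d=1$ it gives equations (5) and (16) of RMN.

For the square-root link, (5) yields $\hat\beta^2=\sum Y_i\pi_{2i}/\sum S_i^2\pi_{2i}$, and the sign is taken from $\sum Y_i\pi_{1i}$. For the $d$-hit link with $\beta>0$, one takes the largest root, in a fixed compact interval around $\beta$, of

$$\sum_i(1-Y_i)\,e^{\beta^\dagger S_i}\,\pi_d(S_i;V_i)=0.$$

The expected derivative of a term of (5) at $\beta$ is

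$$A=-\kappa\beta^{d-1}E\big[e^{\lambda h(X)}\pi_d(S;V)^2\big].\tag{6}$$

This is nonzero for every $h$ whenever $\beta\ne0$.

### 2.2 An Estimator with Fitted Moments

In an observational study we replace $V_i$ by the fitted value $V(X_i;\hat\alpha)$ from a correctly specified parametric model. Theorem A.1 shows that, for $\beta\neq0$ and under standard regularity conditions, the root near $\beta$ is asymptotically normal. It also shows that the variance reduction described by RMN persists. If $\hat\alpha$ is the optimally weighted estimator of Chamberlain (1987), fitted moments give an asymptotic variance no larger than true moments do.

A guess $\tilde h$ at $h$ can be used by replacing $z(\beta^\dagger)$ with

$$e^{-\lambda\beta^\dagger S}\{Y-G(\beta^\dagger S+\tilde h(X))\}.$$

This changes $z$ by a polynomial in $S$ of degree less than $d$, so the equation stays unbiased when the moments are correct. It is also unbiased when $\tilde h=h$, whatever moments are used. The modified equation is therefore doubly robust.

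## 3. Necessity of the Form of the Link and of the Number of Moments

Suppose that (2) fails, or that it holds with $r<2d-1$. Theorem A.2 shows that identification then fails at every admissible $\beta\ne0$.

The counterexample can be built on any distribution of $(S,V)$ whose conditional exposure density is bounded away from zero. We add a discrete risk factor independent of $(S,V)$. Every coefficient near $\beta$ then reproduces the same pseudo-data, once the exposure density is allowed to depend slightly on the risk factor in a way that preserves the modelled moments.

Observing the confounders does not help. If $X$ has a continuous component on which $h$ and the exposure density may depend arbitrarily, the worst-case error of every estimator stays bounded away from zero as $n$ grows (Corollary A.1).

One might hope to do better with other functions $q$, such as splines or exponentials. For analytic links, Theorem A.3 rules this out.

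- For links of infinite order, including the logit, no finite $q$ works at any admissible $\beta\neq0$.
- For links of finite order outside (2), a given $q$ can work at only countably many $\beta$.
- For links satisfying (2), fewer than $2d-1$ functions fail whenever the support of $V$ avoids a certain closed null set.

When $d\ge2$, the same failure occurs with exactly $2d-1$ functions unless they and the constant span the powers $1,s,\dots,s^{2d-1}$ divided by a common polynomial. In this sense the moments are the only minimal choice.

## 4. Ordinal and Multivariate Discrete Exposures

Now let $S$ take $M$ values in $\mathbb R^p$, not all in one hyperplane, and read $\beta S$ as $\beta'S$. Let $V$ be the vector of conditional probabilities of those values. A finite vector now determines the whole exposure law, and the class of usable links is larger.

Theorem A.5 shows that, for an analytic link of order $d$, generic local identification holds if and only if

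$$M\ge d+p.\tag{7}$$

When (7) holds, $\beta$ is generically a smooth local function of the standardized means $m_s=E[Y\,1(S=s)/V_s]$, and so can be estimated locally at rate $n^{-1/2}$.

For one dichotomous exposure, (7) forces $d=1$. The explanation by collapsibility is thus complete in the case on which RMN concentrated.

With three levels, or two dichotomous exposures, (7) permits $d=2$. This covers the variance-stabilizing links of all six quadratic-variance families of Morris (1982), because $g''$ is a multiple of $g$ whenever $(G')^2$ is a quadratic function of $G$. For example, take a dichotomous outcome, $G(t)=\sin^2t$ on $(0,\pi/2)$, and levels $0,1,2$. Then $1-2m_s=E[\cos(2\beta s+2h(X))]$, so that

$$\cos2\beta=\frac{1-m_0-m_2}{1-2m_1}$$

provided $m_1\ne1/2$. The sign of $\beta$ is that of $m_2-m_0$.

## 5. Discussion

The additional links carry a cost. By (6), the standard error contains the factor $|\beta|^{1-d}$, which is large for small effects when $d\ge2$. Theorem A.4 shows that no estimator valid for all $h$ avoids this factor. In particular, none converges faster than $n^{-1/(2d)}$ uniformly over a neighbourhood of zero. Testing $\beta=0$ is easier, since $E[Y\pi_1]$ has the sign of $\beta$ for every increasing link.

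The estimators also rely on the shape of the assumed dose-response curve, since they recover $\beta$ from its curvature of order $d$. They are most credible when the link has a substantive basis, as it does in (3).

For polynomial links, and for multi-hit links with $\beta>0$, we give a rule that selects the correct root of (5). For other members of (2) our identification result is local. The negative results concern the mean model (1) and use two-valued outcomes. A fully specified distribution for a count or continuous outcome could supply further information. We have not treated multivariate continuous exposures.

## APPENDIX

The assumptions of Section 1.2 are in force. Write $\mathcal P_k$ for the polynomials of degree at most $k$. A product of function spaces means the span of the products.

Let $Q=\mathrm{span}\{1,q_1,\dots,q_r\}$. For $v\in\mathbb R^r$, define the functional $\ell_v(c_0+c'q)=c_0+c'v$ on $Q$. Its kernel is $Q_v=\{c'(q-v):c\in\mathbb R^r\}$. For the power moments, $\pi_d(\cdot\,;v)$ is the monic polynomial of degree $d$ with $\ell_v(\pi_ds^j)=0$ for $j<d$. It is smooth in $v$ wherever the Hankel matrix $(v_{j+k})_{0\le j,k<d}$, with $v_0=1$, is invertible.

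**Theorem A.1** *Assume (2), $r=2d-1$, and $\beta\ne0$. Put $U_i=\pi_d(S_i;V_i)z_i(\beta)$.*

*(a) The function $u(\beta^\dagger)=E[\pi_d(S;V)z(\beta^\dagger)]$ has $u(\beta)=0$ and $u'(\beta)=A\neq0$.*

*(b) Suppose $V=V(X;\alpha)$ for a model that is continuously differentiable in $\alpha$. Near the true $\alpha$, suppose that $V$ and its derivative $\dot V$ are bounded and that the eigenvalues of the Hankel matrix are bounded away from zero. Let $\hat\alpha$ be asymptotically linear with square-integrable influence function $\psi_i$. Then, with probability tending to one, (5) with fitted moments has exactly one root $\hat\beta$ in a small fixed interval about $\beta$, and*

$$n^{1/2}(\hat\beta-\beta)\to N\big(0,\;A^{-2}\,\mathrm{var}(U_i+B\psi_i)\big),\qquad B=E[\partial U_i/\partial\alpha'].$$

*If $\psi_i=\Omega M_i$, where $M_i=\dot V_i'\,\mathrm{var}[q(S_i)|X_i]^{-1}\{q(S_i)-V_i\}$ and $\Omega=E[M_iM_i']^{-1}$, the variance equals $A^{-2}\{\mathrm{var}(U_i)-B\Omega B'\}$.*

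*(c) Under the conditions of (b), the following hold with probability tending to one. If $\lambda=0$, then $\hat\beta$ is the only root with the sign of $\sum Y_i\hat\pi_{1i}$. If $G$ is (3) and $\beta>0$, then $\hat\beta$ is the largest root in any fixed compact interval with $\beta$ in its interior.*

*Proof* (a) The zeros of an orthogonal polynomial for a density on an interval are simple and lie in that interval (Szegő, 1975, Theorem 3.3.1). Hence $\pi_d$ is bounded, and we may differentiate under the expectation. Equation (4) gives $u(\beta)=0$.

The conditional mean of $z'(\beta)$ given $(S,X)$ is $-\kappa\beta^{d-1}S^d$ if $\lambda=0$, and $-\lambda Se^{\lambda h}R(\beta S+h)$ otherwise. In both cases it is a polynomial in $S$ with leading term $-\kappa\beta^{d-1}e^{\lambda h}S^d$. Since $E[\pi_dS^d|X]=E[\pi_d^2|X]>0$, we obtain (6).

(b) The summands and their first derivatives in $(\beta^\dagger,\alpha)$ are continuous and locally dominated by a multiple of $1+|Y|$. Their averages therefore converge locally uniformly. By (a), with probability tending to one, $U$ is strictly monotone and changes sign on a small interval about $\beta$. The root is consistent, and the mean value theorem gives

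$$n^{1/2}(\hat\beta-\beta)=-A^{-1}n^{-1/2}\sum(U_i+B\psi_i)+o_p(1).$$

For the last claim we follow Pierce (1982) and RMN. By (4), for $v$ near $V$, the polynomial $\pi_d(s;v)E[z(\beta)|S=s,X]$ lies in $Q_v$. Write it as $c(X,v)'\{q(s)-v\}$. Its conditional mean is $c(X,v)'(V-v)$, whose derivative at $v=V$ is $-c(X,V)'$. Thus

$$B=-E[c(X,V)'\dot V]=-E[U_iM_i'],$$

and the variance formula follows.

(c) If $\lambda=0$, equation (5) determines $(\beta^\dagger)^d$. Moreover $E[Y\pi_1]=E[\mathrm{cov}\{G(\beta S+h),S\,|X\}]$ has the sign of $\beta$.

For (3), take $\beta^\dagger>\beta>0$. Then $u(\beta^\dagger)=-E[e^{-h}\pi_d\,\varphi(S)]$, where

$$\varphi(s)=e^{(\beta^\dagger-\beta)s}\sum_{j<d}(\beta s+h)^j/j!.$$

Because $\beta s+h>0$, we have $\varphi^{(d)}>0$ on $\mathcal S$. Let $\tilde\varphi\in\mathcal P_{d-1}$ interpolate $\varphi$ at the zeros of $\pi_d$. For each $s$, $\varphi(s)-\tilde\varphi(s)=\pi_d(s)\varphi^{(d)}(s^*)/d!$ for some $s^*\in\mathcal S$. Hence

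$$E[\pi_d\varphi|X]=E[\pi_d(\varphi-\tilde\varphi)|X]>0.$$

So $u<0$ to the right of $\beta$, and uniform convergence excludes roots to the right of the interval in (b). ∎

Call a law of $(S,V)$ *regular* if $E[q(S)|V]=V$ and the conditional density $f(s|V)$ is bounded below on $\mathcal S$ by a positive constant. The support $\mathcal V$ of $V$ is then compact. For such a law and an admissible $\beta$, consider the following property.

**(N)** *There is a law in the model, with coefficient $\beta$, the given distribution of $(S,V)$, and a two-valued outcome, with which every $\beta^\dagger$ in a neighbourhood of $\beta$ is compatible.*

In our construction the outcome can be taken to be 0 or 1 whenever $G$ has values in $(0,1)$.

**Theorem A.2** *Let $q_k(s)=s^k$ for $k\le r$, and let $\beta\ne0$ be admissible. If (2) holds with $r\ge2d-1$, then $\beta$ is locally identified at every law in the model with that coefficient. Otherwise (N) holds for every regular law of $(S,V)$.*

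The proof uses two lemmas, both valid for general $q$. Let $W_\beta$ be the span of the functions $s\mapsto g(\beta s+h)$ on $\mathcal S$, for $h\in H_\beta$. A *multiplier at* $(\beta,v)$ is a continuous function $a\not\equiv0$ with $aW_\beta\subset Q_v$.

**Lemma A.1** *If, for a regular law, there is no multiplier at $(\beta,v)$ for any $v\in\mathcal V$, then (N) holds.*

*Proof* We first reduce to finitely many values of $h$. Fix distinct $h_0,h_1\in H_\beta$, and put $D_h(s)=G(\beta s+h)-G(\beta s+h_0)$. Since $D_{h_1}$ has no zeros, the continuous functions $a$ with $aD_{h_1}\in Q$ form a finite-dimensional space. Let $\Sigma$ be its unit sphere.

For each $h$, the set $\{(a,v)\in\Sigma\times\mathcal V:aD_h\in Q_v\}$ is compact. A point common to all these sets would give a multiplier, by differentiation in $h$. Hence finitely many of them have empty intersection. We obtain $h_1,\dots,h_L$ such that, for continuous $a$ and $v\in\mathcal V$,

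$$aD_{h_j}\in Q_v\ \ (j=1,\dots,L)\quad\text{implies}\quad a\equiv0.\tag{A.1}$$

For the law with coefficient $\beta$, let $Z$ be uniform on $\{0,\dots,L\}$ and independent of $(S,V)$. Put $X=(V,Z)$ and $h(X)=h_Z$. Let $Y$ take two values that strictly enclose all the numbers $G(\beta s+h_j)$, with conditional mean (1).

For $\beta^\dagger$ near $\beta$, keep the same $h_j$ and outcome values. Give $(S,Z)$, conditional on $V=v$, the density

$$f(s|v)/(L+1)+e_j(s),\qquad j=0,\dots,L,\tag{A.2}$$

where $e_0=-\sum_{j\ge1}e_j$. This leaves the law of $(S,V)$ unchanged. Write $e=(e_1,\dots,e_L)'$, let $D(s)$ be the vector with entries $G(\beta^\dagger s+h_j)-G(\beta^\dagger s+h_0)$, and put

$$\delta(s)=\frac{f(s|v)}{L+1}\sum_{j=0}^L\{G(\beta s+h_j)-G(\beta^\dagger s+h_j)\}.$$

We require

$$D(s)'e(s)=\delta(s),\qquad\int e(s)\{q(s)-v\}'\,ds=0.\tag{A.3}$$

The first equation makes $E[Y|S,V]$ the same under the two laws. The second ensures that $E[q(S)|V,Z]=V$ under (A.2). Since $Y$ is two-valued, together they make the distributions of pseudo-data equal.

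Let $\Pi(s)=I-DD'/|D|^2$, and try

$$e=D\delta/|D|^2+\Pi C(q-v),$$

with $C$ an $L\times r$ matrix. The first equation of (A.3) holds for every $C$. The second becomes

$$T(C):=\int\Pi C(q-v)(q-v)'\,ds=-\int\frac{D\delta}{|D|^2}(q-v)'\,ds.$$

Now $\mathrm{tr}\{C'T(C)\}=\int|\Pi C(q-v)|^2ds$. If this vanishes at $\beta^\dagger=\beta$, then $C(q-v)=aD$ for a continuous $a$. By (A.1), $a\equiv0$, and so $C=0$.

Thus $T$ is invertible at $\beta^\dagger=\beta$ for every $v\in\mathcal V$. By continuity and compactness, its inverse is bounded uniformly over $v\in\mathcal V$ and $\beta^\dagger$ near $\beta$. The resulting solution is measurable in $v$ and satisfies

$$|e(s)|\le\text{const}\cdot|\beta^\dagger-\beta|\,\{f(s|v)+1\}.$$

Since $f$ is bounded below, (A.2) is positive for $\beta^\dagger$ close to $\beta$. ∎

**Lemma A.2** *For admissible $\beta\ne0$, the dimension of $W_\beta$ is the order $d$ of the link. If $d<\infty$ and $\chi(d/dt)g=0$ is the equation of least order, then $W_\beta=\{w(\beta\,\cdot):\chi(d/dt)w=0\}$.*

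*Proof* If $g$ solves an equation of order $d$, so do its translates, and $\dim W_\beta\le d$.

Conversely, suppose $\dim W_\beta=k<\infty$, so that $W_\beta$ is closed under uniform limits. It contains the smooth functions $\int g(\beta s+h)\phi(h)\,dh$, for smooth $\phi$ with compact support in $H_\beta$. These form a dense subspace, and hence all of $W_\beta$. The interiors of the intervals $h+\beta\mathcal S$ cover $J$, so $g$ is smooth.

Differentiation in $h$ now shows that $W_\beta$ is invariant under $\beta^{-1}d/ds$. By the Cayley–Hamilton theorem, $g$ solves a single equation of order $k$ on every $h+\beta\mathcal S$, and hence on $J$. Thus $d\le k$. The last assertion follows by comparing dimensions. ∎

*Proof of Theorem A.2* Suppose (2) holds with $r\ge2d-1$. The function $u$ of Theorem A.1 is determined by the distribution of the pseudo-data. It vanishes at every compatible value, and $u'(\beta)\ne0$. Hence $\beta$ is locally identified.

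For the converse, by Lemma A.1, it suffices to show that a multiplier $a$ at some $(\beta,v)$, with $v\in\mathcal V$, forces (2) and $r\ge2d-1$.

The function $a(s)g(\beta s+h)$ is a nonzero polynomial, so $a$ has finitely many zeros. Multiplication by $a$ is therefore injective on $W_\beta$, and $d<\infty$.

If $\chi$ had distinct roots $\lambda_1$ and $\lambda_2$, Lemma A.2 would make both $ae^{\lambda_1\beta s}$ and $ae^{\lambda_2\beta s}$ nonzero complex polynomials. Then $e^{(\lambda_2-\lambda_1)\beta s}$ would be rational on an interval, which is impossible. So $\chi$ has a single root $\lambda$, necessarily real. This gives (2) and $W_\beta=e^{\lambda\beta s}\mathcal P_{d-1}$.

Put $b=ae^{\lambda\beta s}$. Then $b\mathcal P_{d-1}\subset Q_v$, so $b$ is a nonzero polynomial of degree at most $r-d+1$. If $\deg b<d$, then $b^2\in Q_v$. But regularity gives $\ell_v(b^2)\ge\text{const}\cdot\int b^2>0$ for almost every $v$, and by continuity for every $v\in\mathcal V$. Therefore $d\le\deg b\le r-d+1$. ∎

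**Theorem A.3** *Let $G$ be analytic, and let $q$ be arbitrary as in Section 1.2. Suppose that one of the following holds.*

*(a) The order is infinite.*

*(b) The order is finite, but (2) fails.*

*(c) Condition (2) holds, and $r<2d-1$.*

*(d) Condition (2) holds, $d\ge2$, $r=2d-1$, and $Q$ is not of the form $\mathcal P_{2d-1}/F$ for a polynomial $F$ without zeros in $\mathcal S$.*

*Then there are a countable set $\mathcal B$ and a closed Lebesgue-null set $\mathcal N\subset\mathbb R^r$ such that (N) holds for every admissible $\beta\notin\mathcal B\cup\{0\}$ and every regular law with $\mathcal V\cap\mathcal N=\emptyset$. The set $\mathcal B$ can be taken empty except in (b), and $\mathcal N$ can be taken empty in (a) and (b).*

*Proof* In each case we exclude multipliers and apply Lemma A.1.

(a) A multiplier is nonzero on an interval, so multiplication by it is injective on analytic functions. This would give $\dim W_\beta\le r$, contrary to Lemma A.2.

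(b) Let $\lambda_1\ne\lambda_2$ be roots of $\chi$. Fix a countable dense subset of $\mathcal S$ that is linearly independent over the rationals. Consider any $N=2r+3$ distinct points $s_1,\dots,s_N$ of this subset.

For $\phi_1,\phi_2$ in the complexification of $Q$, the $N$ ratios $\phi_2(s_j)/\phi_1(s_j)$ are rational functions of $2r+2$ coefficients. They therefore satisfy a nonzero polynomial relation $\Phi$, which depends only on $Q$ and the chosen points.

If $a$ is a multiplier at $(\beta,v)$, choose the points where $a\ne0$, and take $\phi_k=ae^{\lambda_k\beta s}$. Then

$$\Phi\big(e^{(\lambda_2-\lambda_1)\beta s_1},\dots,e^{(\lambda_2-\lambda_1)\beta s_N}\big)=0.$$

As a function of $\beta$, the left side is a nontrivial combination of exponentials with distinct exponents. It is thus a nonzero entire function and has countably many zeros. Let $\mathcal B$ be the union of these zero sets over the countably many choices of points.

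(c), (d) Let $\mathcal A=\{b:b\mathcal P_{d-1}\subset Q\}$ and $k=\dim\mathcal A$. The multipliers at $(\beta,v)$ are the functions $be^{-\lambda\beta s}$ with $b\in\mathcal A\setminus\{0\}$ and $\ell_v(bs^j)=0$ for $j<d$. We may assume $k\ge1$. We first show that $k\le d$.

No nonzero finite-dimensional space of continuous functions is invariant under multiplication by $s$, since a nonzero polynomial in $s$ would then annihilate it. Each multiplication by $\mathcal P_1$ therefore raises the dimension, and

$$r+1\ge\dim(\mathcal A\mathcal P_{d-1})\ge k+d-1.$$

In case (c) this gives $k\le d$.

In case (d), $k>d$ would force equality at every step. That is, $k=d+1$, $\dim(\mathcal A\mathcal P_1)=k+1$, and $Q=\mathcal A\mathcal P_{d-1}$. Now any $k$-dimensional space $\mathcal A$ with $\dim(\mathcal A\mathcal P_1)=k+1$ has the form $b_0\mathcal P_{k-1}$. This is clear for $k=1$. For $k>1$, the space $\mathcal A_0=\{b\in\mathcal A:sb\in\mathcal A\}$ has dimension $k-1$ and satisfies $\mathcal A_0\mathcal P_1=\mathcal A$, so induction applies. It would follow that $Q=b_0\mathcal P_{2d-1}$. Since $1\in Q$, $b_0$ would be the reciprocal of a polynomial, which (d) excludes.

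So $k\le d$. Take a basis $b_1,\dots,b_k$ of $\mathcal A$ and $k$ points at which its evaluation matrix is nonsingular. Let $\ell$ be the sum of the evaluations at those points. Since $\mathcal P_{d-1}$ interpolates arbitrary values there, the $k\times d$ matrix $\{\ell(b_ms^j)\}$ has rank $k$.

One of its $k\times k$ minors is thus a nonzero homogeneous polynomial in the functional $\ell$. It cannot vanish identically on the hyperplane $\ell(1)=1$, so it is a nonzero polynomial in $v$. Let $\mathcal N$ be its zero set. There is no multiplier for $v\notin\mathcal N$. ∎

**Corollary A.1** *Whenever (N) is asserted above, there is $\beta^\dagger\ne\beta$ with the following property. Let $X=(V,\xi)$, with $\xi$ uniform on $(0,1)$ and independent of $V$. For every $n$, every estimator based on $(Y_i,S_i,X_i)_{i\le n}$ has error at least $|\beta^\dagger-\beta|/2$, with probability at least $1/3$, under some law in the model that has $E[q(S)|X]=V$ and coefficient $\beta$ or $\beta^\dagger$.*

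*Proof* Take either law from Lemma A.1. Draw independent uniform variables $\zeta_1,\dots,\zeta_K$. Define $Z$ by applying the conditional quantile function of $Z$ given $V$ to $\zeta_{\lceil K\xi\rceil}$. Generate $(S,Y)$ given $(V,Z)$ as before. For fixed $\zeta$ this is a law of the required kind.

Now average over $\zeta$. Except with probability at most $n^2/K$, the $n$ indices $\lceil K\xi_i\rceil$ are distinct. Given any such $\xi_1,\dots,\xi_n$, the triples $(S_i,V_i,Y_i)$ are an independent sample from the distribution of pseudo-data.

Hence the total variation distance between the two mixtures exceeds that between the two samples of pseudo-data by at most $n^2/K$. The latter distance is zero, so the former is at most $1/3$ for large $K$. The two error probabilities then sum to at least $2/3$. One of them is at least $1/3$, and so is the error probability for some fixed $\zeta$. ∎

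**Theorem A.4** *Assume (2). Let $X$ be uniform on $(0,1)$, and let $S$ be independent of $X$ with a known density. There are $c_0,\beta_0>0$ such that the following holds for all $n$ and $0<|\beta|\le\beta_0$. Put $\eta=c_0\min(1,n^{-1/2}|\beta|^{-d})$. Every estimator has error at least*

$$\eta|\beta|/2=(c_0/2)\min\big(|\beta|,\;n^{-1/2}|\beta|^{1-d}\big),$$

*with probability at least $1/3$, under some law in the model with coefficient $\beta$ or $(1+\eta)\beta$.*

*Proof* The curve $(G,G',\dots,G^{(d-1)})$ lies in no affine hyperplane, since otherwise $g$ would solve an equation of order less than $d$. Choose $h_0,\dots,h_d\in J$ at which its values are affinely independent, and give them equal probabilities $\theta_j$. For small $\eta$ there are probabilities $\theta_j^\dagger=\theta_j+O(\eta)$ with

$$(1+\eta)^k\sum_j\theta_j^\dagger G^{(k)}(h_j)=\sum_j\theta_jG^{(k)}(h_j),\qquad k=0,\dots,d-1.$$

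Put $\beta^\dagger=(1+\eta)\beta$, and consider the difference

$$\sum_j\theta_jG(\beta s+h_j)-\sum_j\theta_j^\dagger G(\beta^\dagger s+h_j).$$

Take $\beta_0$ so small that all arguments stay in a fixed compact subset of $J$ for $s$ in the convex hull of $\mathcal S\cup\{0\}$. The difference has zero derivatives of orders less than $d$ at $s=0$, and its $d$th derivative is $O(\eta|\beta|^d)$. It is therefore $O(\eta|\beta|^d)$ uniformly on $\mathcal S$.

Use a two-valued outcome whose values strictly enclose the range of $G$ on that compact set. The Kullback–Leibler divergence between the two samples of $(S,Y)$ is then $O(n\eta^2\beta^{2d})=O(c_0^2)$. For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/4$. The argument of Corollary A.1 completes the proof. ∎

**Theorem A.5** *Let $G$ be analytic of order $d\le\infty$. Let $\mathcal S$ consist of $M$ points that affinely span $\mathbb R^p$, and let $V$ be the vector of their conditional probabilities, bounded away from zero. The following hold for almost every admissible $\beta$.*

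*(a) If $M<d+p$, there is a law with coefficient $\beta$ whose compatible values include a manifold through $\beta$ of dimension at least $\min(p,\,d+p-M)$.*

*(b) If $M\ge d+p$, there is a polynomial $\Delta_\beta$ such that $\beta$ is locally identified, and is locally a smooth function of the means $(m_s)$, at every law with*

$$\Delta_\beta\big(E[g(h(X))],\dots,E[g^{(d-1)}(h(X))]\big)\ne0.$$

*This polynomial does not vanish identically on the convex set of attainable arguments.*

*Proof* (a) Let $k=\min(d,M)$. Let $h(X)$ be independent of $S$, taking values $h_0,\dots,h_k$ with positive probabilities $\theta_0,\dots,\theta_k$. With constant $V$ and a two-valued outcome, the distribution of pseudo-data is determined by

$$m_s=\sum_j\theta_jG(\beta's+h_j),\qquad s\in\mathcal S.$$

This map is analytic on a convex open set of $(\beta,h,\theta)$. We show that its derivative in $\theta$ has rank $k$ somewhere.

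The analytic functions $g,\dots,g^{(k-1)}$ are linearly independent, so their Wronskian is nonzero at some $h^*$. Choose $\gamma$ with the numbers $\gamma's$ distinct, and choose any $k$ points $s_l$. As $\epsilon\to0$, the determinant of $\{g^{(j)}(h^*+\epsilon\gamma's_l)\}_{j<k,\,l\le k}$, divided by $\epsilon^{k(k-1)/2}$, tends to a nonzero multiple of that Wronskian.

For $\beta=\epsilon\gamma$ with small $\epsilon\neq0$, the curve $h\mapsto\{G(\beta's+h)\}_s$ therefore has $k$ independent derivatives at $h^*$. It thus has $k+1$ affinely independent points, which gives rank $k$.

By analyticity, outside a null set the derivative in $\theta$ has rank $k$, and the derivative in $(\beta,\theta)$ has its maximal rank, which is at most $M$. At such a point, fix $h_0,\dots,h_k$. The constant rank theorem gives a level set of dimension at least $k+p-M=\min(p,d+p-M)$. Its projection to $\beta$ is an immersion, because the derivative in $\theta$ is injective. Fubini's theorem gives the conclusion for almost every $\beta$.

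(b) Extend $G$ analytically to $\mathbb R$, and let $W$ be the solution space of $\chi(d/dt)w=0$. For each $h$, the function $G(\cdot+h)-G$ is an integral of translates of $g$ and so lies in $W$. Hence

$$m_s=E[G(\beta's+h(X))]=G(\beta's)+w(\beta's)$$

for some $w\in W$. The derivative of the right side in $(\beta,w)$ is the linear map

$$(\gamma,\tilde w)\mapsto\{\gamma's\;w_0(\beta's)+\tilde w(\beta's)\}_{s\in\mathcal S},\qquad w_0=E[g(\cdot+h(X))]\in W.\tag{A.4}$$

Suppose (A.4) is injective. Then the parametrization has a smooth local left inverse. Also, evaluation of $W$ at the points $\beta's$ is injective, so any compatible $\beta^\dagger$ near $\beta$ has its $w^\dagger$ near $w$. This proves local identification.

We now find one pair $(\beta,w_0)\in\mathbb R^p\times W$ at which (A.4) is injective. On a short enough interval about 0, no nonzero member of $W$ has $d$ zeros. Otherwise Rolle's theorem and compactness would give a nonzero solution with zero initial conditions. Choose $\beta$ so that the numbers $\beta's$ are distinct and lie in this interval.

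Choose $p+1$ affinely independent points of $\mathcal S$ and $d-1$ further points, which is possible because $M\ge d+p$. Take $w_0\ne0$ with $w_0(\beta's)=0$ at the latter points. It is then nonzero at the former.

If (A.4) vanishes, $\tilde w$ shares the $d-1$ zeros of $w_0$, so $\tilde w=cw_0$ for a constant $c$. Then $\gamma's+c=0$ at $p+1$ affinely independent points, and hence $\gamma=0$ and $c=0$.

Some maximal minor of (A.4) is therefore not identically zero. It is analytic in $\beta$, and it is a homogeneous polynomial in the initial values $w_0^{(j)}(0)$, $j<d$. For almost every $\beta$ it is a nonzero polynomial, which we take as $\Delta_\beta$.

Finally, the attainable initial values $\{E[g^{(j)}(h(X))]\}_{j<d}$ form a convex set. This set spans $\mathbb R^d$, because $g,\dots,g^{(d-1)}$ are linearly independent on $H_\beta$. The cone it generates thus has an interior point, so the homogeneous polynomial $\Delta_\beta$ cannot vanish on the whole set. ∎
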